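\documentclass[a4paper,12pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,times,natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\He}{\mathrm{He}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\var}{var}

\begin{document}

\title{On the formal Edgeworth expansion for posterior densities\\ of growing order and dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kolassa and Kuffner studied the formal Edgeworth expansion of the posterior density of a scalar parameter, truncated at a fixed order $k$. We treat a $q$-dimensional parameter of interest in a model with $p$ parameters, and allow $k$, $q$ and $p$ to be as large as a small multiple of the sample size $n$. For a concentrated posterior whose log density is analytic near the mode, we bound the total variation error by $\{C(q+k)/\sqrt{kn}\}^k$ whenever this is at most one. The constant $C$ is free of $k$, $q$, $p$ and $n$, and an example shows that only its value can be improved. Thus nuisance parameters do not affect the rate, the number of terms needed is of order $q^2/n$, and a suitably truncated series is exponentially accurate in dimension proportional to $n$. For fixed $k$, analyticity may be replaced by $k+2$ derivatives. The proofs rest on dimension-free bounds for posterior cumulants of every order.
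\end{abstract}

\section{Introduction}

The formal Edgeworth expansion approximates the density of a standardized random vector by a normal density times a polynomial built from cumulants. For a sum of independent variables, the sizes of these cumulants are immediate. A posterior distribution has no such structure, and its cumulants are small only because of extensive cancellation among its moments.

\citet{KK} took up this problem for a scalar parameter; we quote from their 2017 preprint. Their Theorem~1 states that the expansion formed from the exact posterior mean, variance and higher cumulants, truncated at a fixed order $k$, has absolute error $O(n^{-k/2})$. No relative error bound is claimed. The result depends on the $j$th standardized cumulant being $O(n^{-(j-2)/2})$. Their Lemma~1 obtains this for $j=3,4,5$ by direct calculation, and their Remark~1 notes the lack of a general argument. \citet{WN} later derived cumulant and Edgeworth expansions for smooth functions of a parameter of fixed dimension.

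Much recent work lets the dimension $p$ grow with $n$. The normal approximation at the mode requires $p^2\ll n$ in general \citep{Kat23}, and Laplace expansions of every fixed order hold in that range \citep{Kat24}. The strongest result known to us is that of \citet{KatKat}. For each fixed $L$ they approximate the posterior to total variation error of order $p^{L+1}/n^L$. In all of these results the order is fixed, every added parameter increases the bound, and $p$ proportional to $n$ is excluded.

We show that the formal Edgeworth expansion is free of these three restrictions. Let $f$ be the standardized posterior density of $q$ linear functions of the parameter, and let $e_{k,n}$ be its expansion with $k$ terms. When the log posterior is analytic near the mode and $p+k$ is at most a small multiple of $n$, our main result, Theorem~\ref{thm:main}, is that
\begin{equation}\label{eq:rate}
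\int|f-e_{k,n}|\le (C\eps_k)^k,\qquad \eps_k=\frac{q+k}{\sqrt{kn}},
\end{equation}
provided $C\eps_k\le1$. For fixed $k$ the same bound holds with $k+2$ derivatives. We first prove that the posterior cumulant tensors of all orders have the classical size, with constants free of dimension. After proving \eqref{eq:rate}, we give uniform and relative error bounds for fixed $q$, and deduce that the error is $e^{-cn}$ when $k$ is proportional to $n$. We then compare these results with existing expansions. Finally, we verify the assumptions for Gaussian graphical models, and prove a lower bound matching \eqref{eq:rate} jointly in $k$, $q$ and $n$.

\section{Background}

\subsection{Posterior Expansions}

Classical posterior expansions are centered at the maximum likelihood estimate or the mode; see \citet{Johnson}, \citet{KTK} and \citet{Weng}. In high dimensions this center can be far from the bulk of even a one-dimensional marginal. Suppose that $\lambda\sim N(0,I_{p-1}/n)$ and $\psi\mid\lambda\sim N(|\lambda|^2,1/n)$ under the posterior, with $2\le p\le n$. The joint mode is zero, while the mean of $\psi$ is of order $p/\sqrt n$ standard deviations away from zero. The formal Edgeworth expansion uses the exact mean and covariance, so it is unaffected by such a shift.

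\subsection{Formal Edgeworth Expansions and Hermite Series}

We write $|\cdot|$ for the Euclidean or Hermitian norm, and $t\cdot y=\sum t_iy_i$ without conjugation. For a tensor $K$ of order $j$, $\|K\|$ is the supremum of $|K[w_1,\dots,w_j]|$ over unit vectors. If $K$ is symmetric, it suffices to take the vectors equal \citep{Banach}. In dimension $q$ the Frobenius norm satisfies $\|K\|_F\le q^{(j-1)/2}\|K\|$. The standard normal density is $\phi$, and $\|\cdot\|_b$ is the norm of $L^b(\phi)$.

Let $Y\in\R^q$ have mean zero, identity covariance and cumulant tensors $\kappa_j$. Define polynomials $P_m$ by the first, formal, identity below, and the Edgeworth expansion by the second:
\begin{equation}\label{eq:edge}
\exp\Big\{\sum_{j\ge3}z^{j-2}\frac{\kappa_j[t^{\otimes j}]}{j!}\Big\}=\sum_{m\ge0}z^mP_m(t),\qquad
e_{k,n}=\sum_{m=0}^{k-1}P_m(-\nabla)\phi .
\end{equation}
The polynomial $P_m$ has degree at most $3m$ and involves only $\kappa_3,\dots,\kappa_{m+2}$. For $q=1$ this is the truncation used by \citet{KK}. For instance, in terms of Hermite polynomials, $e_{3,n}=\phi\,\{1+\kappa_3\He_3/6+\kappa_4\He_4/24+\kappa_3^2\He_6/72\}$.

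In place of Fourier inversion we use the transform of \citet{Bargmann},
\[
\cB h(t)=\int e^{t\cdot y-t\cdot t/2}h(y)\phi(y)\,dy,\qquad t\in\Cx^q .
\]
It sends $\He_\alpha$ to $t^\alpha$, so that $\cB(e_{k,n}/\phi)=\sum_{m<k}P_m$. It is an isometry from $L^2(\phi)$ onto the entire functions in $L^2(\gamma)$, where $\gamma(dt)=\pi^{-q}e^{-|t|^2}dt$. For symmetric $K$, the norm of $K[t^{\otimes j}]$ in $L^2(\gamma)$ is $\sqrt{j!}\,\|K\|_F$. Under $\gamma$, the variable $|t|^2$ is Gamma$(q)$ and is independent of the uniform direction $t/|t|$.

Let $\Pi_D$ be the orthogonal projection in $L^2(\phi)$ onto polynomials of degree at most $D$. Then
\begin{equation}\label{eq:local}
\|\Pi_Dh\|_2^2\le 2\int_{|t|^2\le2(D+q)}|\cB h|^2\,d\gamma .
\end{equation}
Indeed, homogeneous terms of different degrees are orthogonal on this ball. A term of degree $j\le D$ has there the fraction $\Pr\{\text{Gamma}(q+j)\le 2(D+q)\}\ge1/2$ of its squared norm.

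Every real polynomial $H$ of degree at most $m$, where $m\ge1$, satisfies
\begin{align}
|H(y)|&\le\{4(m+q+|y|^2)/m\}^{m/2}\|H\|_2,\label{eq:poly1}\\
|H(y)|\phi(y)&\le 2(m+1)^{q/4}\|H\|_2,\label{eq:poly2}\\
\|H\|_1&\ge3^{-m}\|H\|_2.\label{eq:hyper}
\end{align}
For the first two, Mehler's formula and the Cauchy--Schwarz inequality give, for $0<s<1$,
\[
H(y)^2\le s^{-m}(1-s^2)^{-q/2}e^{s|y|^2/(1+s)}\|H\|_2^2 ,
\]
and we take $s=m/\{2(m+q+|y|^2)\}$ and $s=m/(m+1)$. The third follows from H\"older's inequality and $\|H\|_4\le3^{m/2}\|H\|_2$ \citep[Theorem~5.10]{Janson}.

\subsection{Some Standard Inequalities}

We also use the following known facts.
\begin{enumerate}
\item[(F1)] Suppose $0\prec aI\preceq\nabla^2V\preceq bI$. The law proportional to $e^{-V}$ satisfies $\var F\le a^{-1}E|\nabla F|^2$, and its Langevin diffusion converges to it in the quadratic Wasserstein distance \citep{BGL}. Its covariance is at least $b^{-1}I$, by the Cram\'er--Rao inequality.
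\item[(F2)] If $F$ is continuously differentiable and $\int F\phi=0$, then $\int e^F\phi\le\int e^{\pi^2|\nabla F|^2/8}\phi$, and $\|F\|_b\le C_b\|\,|\nabla F|\,\|_b$ for $1\le b<\infty$. The constant $C_b$ is free of dimension \citep[Theorem~2.2]{Pisier}.
\item[(F3)] A real $L$-Lipschitz function $F$ with mean zero on the unit sphere of $\Cx^q$ satisfies $Ee^F\le e^{CL^2/q}$, with $C$ absolute \citep{Ledoux}.
\item[(F4)] Let $F$ be holomorphic with $|F|\le K$ on the disc $|\zeta|\le2\tau$, and let $|F|\le K\epsilon$ on its real diameter, where $\epsilon\le1$. Then $|F|\le K\epsilon^{1/3}$ for $|\zeta|\le\tau$. This is the two-constants theorem \citep[\S4.3]{Ransford} in each half-disc, where the diameter has harmonic measure at least $1-(2/\pi)\arctan(4/3)>1/3$ from such points.
\end{enumerate}

\section{Main results}

Write the posterior density of $\theta\in\R^p$ as $\pi_n(\theta)\propto e^{-nv(\theta)}$. Here $-nv$ is the loglikelihood plus the log prior, and $v=\infty$ off the parameter space. The data are fixed, and $v$ may depend on $n$. The parameter of interest $\psi\in\R^q$ is a linear function of $\theta$ of rank $q$, with posterior mean $\mu$ and covariance $\Sigma$. From now on $f$, $\kappa_j$ and $e_{k,n}$ are the posterior density, cumulants and expansion \eqref{eq:edge} of
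\[
Y=\Sigma^{-1/2}(\psi-\mu).
\]

Suppose that $v$ has a local minimum with positive definite Hessian. Invertible affine changes of $\theta$ and $\psi$ alter $Y$ only by an orthogonal matrix. We may therefore take $\theta=(\psi,\lambda)$ and
\[
v(\theta)=|\theta|^2/2+u(\theta),\qquad u(0)=0,\quad\nabla u(0)=0,\quad\nabla^2u(0)=0 .
\]
For constants $r,\delta\in(0,1]$ and $A>0$, and an integer $k\ge1$, consider these conditions.
\begin{enumerate}
\item[(C1)] $v(\theta)\ge\delta|\theta|^2$ for $|\theta|<r$, and $\int_{|\theta|\ge r}(1+|\theta|)^{k+2}\pi_n(\theta)\,d\theta\le e^{-\delta n}$.
\item[(C2)] (\emph{Smooth case.}) On $|\theta|<r$, $v$ is $C^{k+2}$ and $\|\nabla^jv\|\le A$ for $3\le j\le k+2$.
\item[(C3)] (\emph{Analytic case.}) $v$ extends holomorphically to $\{\theta\in\Cx^p:|\theta|<r\}$, with $|v|\le A$ there.
\item[(C4)] $\int\pi_n(\psi,\lambda)1\{|\theta|\ge r\}\,d\lambda\le e^{-\delta n}$ for every $\psi$, the integral being omitted if $p=q$.
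\end{enumerate}
The \emph{standing assumptions} are (C1), one of (C2) and (C3), and
\[
p+k\le c_0n .
\]
Condition (C4) is used only for pointwise bounds.

Positive constants $c$, $C$, $c_0$ depend only on $(r,\delta,A)$ in the analytic case. In the smooth case they may also depend on $k$. The values of $c$ and $C$ change from line to line, and $c_0$ is chosen last, as small as needed. For small $c_0$ we have $(Cn/m)^{Cm}\le e^{cn}$ whenever $1\le m\le3c_0n$. Hence such factors, and in particular $C^{p+k}n^C$, can be absorbed into $e^{-cn}$. For the same reason,
\begin{equation}\label{eq:absorb}
e^{-cn}\le(k/n)^{k/2}\le\eps_k^k .
\end{equation}

In both cases $\|\nabla^3u\|\le C$ for $|\theta|\le r/2$. Under (C3) this is Cauchy's estimate, and it holds for complex $\theta$. On that ball, therefore,
\begin{equation}\label{eq:u}
\|\nabla^ju(\theta)\|\le C|\theta|^{3-j},\qquad j=0,1,2 .
\end{equation}
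In particular $v\le|\theta|^2$ on a real ball of constant radius. Markov's inequality then gives $\int e^{-nv}\ge(\pi/n)^{p/2}/2$, so that
\begin{equation}\label{eq:norm}
\pi_n\le2n^{p/2}e^{-nv}.
\end{equation}

\begin{remark}
For a scalar parameter and large $n$, (C1) and (C2) follow from the conditions of Lemma~1 of \citet{KK}, read with $k+2$ bounded derivatives in place of six, together with a finite prior moment of order $k+2$. A bounded prior density then gives (C4).
\end{remark}

\begin{remark}\label{rem:convex}
Convexity of $v$ is not assumed. When it holds, (C2) or (C3) implies (C1), and also (C4) for fixed $q$, with smaller $r$ and suitable $\delta$. To see this, use \eqref{eq:u} to choose $r$ so that $v\ge|\theta|^2/4$ for $|\theta|\le r$. Convexity gives $v\ge r|\theta|/4$ outside this ball. There, by \eqref{eq:norm},
\[
(1+|\theta|)^{k+2}\pi_n(\theta)\le2e^{-nr^2/16}\,n^{p/2}e^{-nr|\theta|/8}.
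\]
Now integrate, using $n^{m/2}\int_{\R^m}e^{-nr|x|/8}dx\le C^m$ for $m\le n$.
\end{remark}

\subsection{The Order of Posterior Cumulants in High Dimensions}

We first replace the posterior by a strongly log-concave surrogate, a device also used by \citet{NW}. Put $\eta=10^{-3}$. Fix a smooth function $\chi$ equal to $1$ on $[0,1]$ and to $0$ on $[4,\infty)$, and set
\[
\tilde u(\theta)=u(\theta)\chi(|\theta|^2/\rho^2),\qquad\tilde\pi_n(\theta)\propto\exp[-n\{|\theta|^2/2+\tilde u(\theta)\}],
\]
with $\tilde u=0$ for $|\theta|\ge2\rho$. By \eqref{eq:u}, we can fix a constant $\rho\le r/4$ such that $\|\nabla^2\tilde u\|\le\eta$ on $\R^p$. In the analytic case we also require $\|\nabla^2u\|\le\eta$ on the complex ball $|\theta|\le\rho$. In the smooth case $\|\nabla^j\tilde u\|\le C$ for $j\le k+2$. Let $g$ be the density of $Y$ under $\tilde\pi_n$, where $\mu$ and $\Sigma$ remain those of $\pi_n$.

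\begin{lemma}\label{lem:loc}
Under the standing assumptions the following hold.
\begin{enumerate}
\item[(i)] $\int(1+|\theta|)^{k+2}|\pi_n-\tilde\pi_n|\le e^{-cn}$, $\;|\mu|\le2\sqrt{p/n}$, and $\|n\Sigma-I\|\le2\eta$.
\item[(ii)] There is a polynomial $H_0$ of degree at most $k+2$, with $\|H_0\|_2\le e^{-cn}$, such that $h=g/\phi+H_0$ lies in $L^2(\phi)$ and $h\phi$ has the same moments as $f$ of orders $0,\dots,k+2$. Moreover $\int|f-h\phi|\le e^{-cn}$.
\item[(iii)] If (C4) holds, then $\sup|f-g|\le e^{-cn}$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:norm} and its analogue for $\tilde\pi_n$, the function $2n^{p/2}e^{-cn|\theta|^2}$ dominates $\tilde\pi_n$ everywhere and $\pi_n$ on $|\theta|<r$. For $|\theta|\ge\rho$ we have $(1+|\theta|)^{k+2}\le e^{(k+2)|\theta|^2/\rho}$. Together with (C1), this shows that the integral of $(1+|\theta|)^{k+2}(\pi_n+\tilde\pi_n)$ over $|\theta|\ge\rho$ is at most $C^pe^{-cn}$. On $|\theta|<\rho$ the two densities are proportional, so their ratio there is $1+O(e^{-cn})$. This proves the first claim.

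By (F1), the covariance of $\sqrt n\,\theta$ under $\tilde\pi_n$ lies between $(1+\eta)^{-1}I$ and $(1-\eta)^{-1}I$. Integration by parts gives $\int\theta\cdot(\theta+\nabla\tilde u)\tilde\pi_n=p/n$, so $\int|\theta|^2\tilde\pi_n\le p/\{(1-\eta)n\}$. The first claim transfers these bounds to $\pi_n$, which completes (i).

For (ii), note that $|Y|^2\le2n(1+|\theta|)^2$. Consider the functional $H\mapsto\int H(f-g)$ on polynomials of degree at most $m=k+2$, with the norm of $L^2(\phi)$. By \eqref{eq:poly1} and (i), its norm is at most $(Cn/m)^{m/2}e^{-cn}$. Let $H_0$ be its Riesz representative. Then the moments agree, and $\int|f-h\phi|\le\int|f-g|+\|H_0\|_2$. Also $g/\phi\in L^2(\phi)$, because $|\tilde u|\le\eta|\theta|^2/2$ and (i) make $g$ decay faster than $e^{-0.4|y|^2}$.

For (iii), repeat the first paragraph, integrating over $\lambda$ only and using (C4). The densities of $\psi$ differ by at most $n^{q/2}C^pe^{-cn}$, and the Jacobian $\det\Sigma^{1/2}$ is at most $(2/n)^{q/2}$.
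\end{proof}

The next lemma says that integrating out variables preserves operator norm bounds on derivatives, however many variables are removed. The proof differentiates a Langevin diffusion along its paths. This idea is a dynamical form of the representation of \citet{HS}, and \citet{MG} use higher-order differences of such paths to bound Stein factors. Below, $\xi_s$ is the stationary Ornstein--Uhlenbeck process with drift $-\xi_s$ and marginal law $N(0,I/n)$.

\begin{lemma}\label{lem:marg}
Let $F(y,z)$ be a $C^m$ function of two vectors of any dimensions, where $m\ge2$. Suppose that $\|\nabla^jF\|\le K$ for $2\le j\le m$ and that $\|\nabla_z^2F\|\le1/2$. Then
\[
W(y)=-n^{-1}\log\int\exp[-n\{|z|^2/2+F(y,z)\}]\,dz
\]
satisfies $\|\nabla^jW\|\le C(K,m)$ for $2\le j\le m$. If $\|\nabla^2F\|\le\eta$, then $\|\nabla^2W\|\le2\eta$.
\end{lemma}

\begin{proof}
Differentiation under the integral shows that $W$ is $C^m$ and that $\nabla W(y)=E\nabla_yF(y,Z)$, where $Z$ has density proportional to the integrand. Let $U_s(y)$ solve
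\[
\dot U_s=-U_s-\nabla_zF(y,\xi_s+U_s),\qquad U_0=0,
\]
and put $\Theta_s(y)=(y,\xi_s+U_s(y))$. The process $\xi_s+U_s$ is the Langevin diffusion for $Z$. Since $\nabla_yF$ is Lipschitz, (F1) gives $\nabla W(y)=\lim_{s\to\infty}E\nabla_yF(\Theta_s(y))$.

Let $V_s$ be the derivative of $U_s$ in $j\le m-1$ unit directions of $y$. By the chain rule,
\[
\dot V_s=-\{I+\nabla_z^2F(\Theta_s)\}V_s-N_s,\qquad V_0=0 .
\]
For $j=1$, $|N_s|\le\sup\|\nabla^2F\|$. For $j\ge2$, $N_s$ is the sum of $\nabla^l\nabla_zF(\Theta_s)[\partial_{B_1}\Theta_s,\dots,\partial_{B_l}\Theta_s]$ over partitions of the $j$ directions into $l\ge2$ blocks $B_1,\dots,B_l$. Since $I+\nabla_z^2F\succeq I/2$, we have $|V_s|\le2\sup_{s'}|N_{s'}|$.

By induction on $j$, the derivatives of $\Theta_s$ of orders $1,\dots,m-1$ are bounded by $C(K,m)$, for every path and every $s$. The same is then true of $y\mapsto E\nabla_yF(\Theta_s(y))$. The corresponding bounds on finite differences pass to the limit $\nabla W$, which proves the first claim. For the second, use $\|\nabla\Theta_s\|\le1+2\eta\le2$.
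\end{proof}

Let $R_j$ be the homogeneous term of degree $j$ in the Taylor series of $\log\cB h$ at zero. By Lemma~\ref{lem:loc}(ii),
\begin{equation}\label{eq:Rj}
R_0=R_1=R_2=0,\qquad R_j(t)=\kappa_j[t^{\otimes j}]/j!\quad(3\le j\le k+2).
\end{equation}

\begin{lemma}\label{lem:cum}
Under the standing assumptions,
\begin{equation}\label{eq:cum}
\|\kappa_j\|\le j!\,(C/\sqrt n)^{j-2},\qquad3\le j\le k+2 .
\end{equation}
In the analytic case there is also a constant $\sigma\in(0,1)$ such that $R=\sum_jR_j$ converges on the complex ball $|t|\le2\sigma\sqrt n$. On that ball $\cB h=e^R$ and $|R(t)|\le C|t|^3/\sqrt n$.
\end{lemma}

\begin{proof}
Fix a real unit vector $w\in\R^q$.

\emph{Smooth case.} Apply Lemma~\ref{lem:marg} to $F(y,\theta)=\tilde u(\theta)-y\cdot\theta$. Up to a constant, $-nW(t/\sqrt n)$ is the cumulant generating function of $\sqrt n\,\theta$ under $\tilde\pi_n$. Hence the $j$th cumulant of $w\cdot Y$ under $\tilde\pi_n$ is at most $Cn^{1-j/2}$ in absolute value. By Lemma~\ref{lem:loc}(i), the moments of $w\cdot Y$ up to order $k+2$ are at most $n^C$, and they change by at most $e^{-cn}$ on passing to $\pi_n$. This gives \eqref{eq:cum}.

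\emph{Analytic case.} Put $a=((n\Sigma)^{-1/2}w,0)\in\R^p$, so that $|a|\le2$, and let
\[
G(\zeta)=\int e^{\sqrt n\,\zeta\,w\cdot y}g(y)\,dy,\qquad M(\zeta)=\int e^{\sqrt n\,\zeta\,w\cdot y}h(y)\phi(y)\,dy .
\]
We shall show that $M$ has no zero in a disc of constant radius. Let $\xi_s^*$ be the point nearest to $\xi_s$ in the ball of radius $\rho/4$. For $|\zeta|<\rho/8$ consider
\begin{equation}\label{eq:odes}
\dot U_s=-U_s+\zeta a-\nabla\tilde u(\xi_s+U_s),\qquad
\dot U_s^*=-U_s^*+\zeta a-\nabla u(\xi_s^*+U_s^*),
\end{equation}
both started at zero. In the first equation $\zeta$ is real, and in the second it may be complex.

The process $\xi_s+U_s$ is the Langevin diffusion for the density proportional to $e^{n\zeta a\cdot\theta}\tilde\pi_n$. Since $\sqrt n\,w\cdot Y=na\cdot\{\theta-(\mu,0)\}$, (F1) gives
\begin{equation}\label{eq:logG}
n^{-1}(\log G)'(\zeta)=\lim_{s\to\infty}E(a\cdot U_s)-a\cdot(\mu,0).
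\end{equation}

As long as $|U_s^*|\le\rho/2$, we have $|\zeta a-\nabla u(\xi_s^*+U_s^*)|\le\rho/4+\eta\rho\le\rho/3$, which forces $|U_s^*|\le\rho/3$. So $U_s^*$ exists for all $s$, obeys this bound, and is holomorphic in $\zeta$. For real $\zeta$ the point $\xi_s^*+U_s^*$ stays where $u=\tilde u$. Subtracting the equations \eqref{eq:odes} then gives
\[
|U_s-U_s^*|\le\eta\int_0^se^{-(s-s')}\big(|U_{s'}-U_{s'}^*|+|\xi_{s'}-\xi_{s'}^*|\big)\,ds' ,
\]
and therefore $E|U_s-U_s^*|\le E|\xi_0-\xi_0^*|\le e^{-cn}$.

The holomorphic functions $E(a\cdot U_s^*)-a\cdot(\mu,0)$ of $\zeta$ are bounded by one. By Montel's theorem they converge locally uniformly along some sequence $s\to\infty$. Let $\Lambda$ be the primitive of the limit with $\Lambda(0)=0$. By \eqref{eq:logG},
\[
|\Lambda(\zeta)|\le|\zeta|\quad\text{for complex }\zeta,\qquad|\log G(\zeta)-n\Lambda(\zeta)|\le e^{-cn}\quad\text{for real }\zeta .
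\]

Let $0<\tau<\rho/16$ and $|\zeta|\le2\tau$. Then $|G(\zeta)|\le G(\operatorname{Re}\zeta)\le2e^{2n\tau}$. By the Cauchy--Schwarz inequality, $|M-G|\le\|H_0\|_2e^{n|\zeta|^2}\le e^{2n\tau-cn}$. Thus $F=Me^{-n\Lambda}-1$ is bounded by $4e^{4n\tau}$ on this disc and by $4e^{4n\tau-cn}$ on its real diameter, with $c$ independent of $\tau$. Fix $\tau\le c/24$. By (F4), $|F|\le4e^{-cn/6}\le1/2$ for $|\zeta|\le\tau$.

It follows that $\log M=n\Lambda+\log(1+F)$ is holomorphic on $|\zeta|\le\tau$ and bounded there by $n\tau+1\le n$. Near zero, $\log M(\zeta)=n\zeta^2/2+\sum_jR_j(\sqrt n\,\zeta w)$. Cauchy's estimate gives $|R_j(w)|\le n(\tau\sqrt n)^{-j}$ for all $j\ge3$, and \eqref{eq:cum} follows from \eqref{eq:Rj}. Splitting a complex $t$ into real and imaginary parts gives $|R_j(t)|\le n\{\sqrt2\,|t|/(\tau\sqrt n)\}^j$. The remaining claims follow with $\sigma=\tau/8$, by summation and the identity theorem.
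\end{proof}

\begin{remark}
Lemma~\ref{lem:cum} treats all orders at once, with no need to exhibit the cancellations among moments. In the analytic case, \eqref{eq:cum} is the condition of Statulevi\v{c}ius \citep{SS} up to order $k+2$, with a constant free of $k$, $p$ and $q$.
\end{remark}

\subsection{Validity of the expansion for the posterior density}

In the analytic case we need one more fact, that Hermite components of very high degree are negligible.

\begin{lemma}\label{lem:poly}
In the analytic case, for every integer $1\le D\le\rho^2n/256$ there is a polynomial $T$ of degree at most $D$ such that
\[
|g(y)/\phi(y)-T(y)|\le C^pe^{-D/3}e^{|y|^2/8},\qquad y\in\R^q .
\]
\end{lemma}

\begin{proof}
Write the density of $x=(Y,\sqrt n\,\lambda)\in\R^p$ under $\tilde\pi_n$ as $e^{L(x)}\phi(x)$. We have $\sqrt n\,\theta=b+Jx$, where $|b|\le2\sqrt p$ and $J$ is symmetric with $\|J^2-I\|\le2\eta$. Since $|\tilde u|\le\eta|\theta|^2/2$, the normalizing constants contribute $O(p)$, and
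\[
L(x)=x\cdot(I-J^2)x/2-b\cdot Jx-n\tilde u(\theta)+O(p),
\]
where the last term is constant. Hence $|L(x)|\le4\eta|x|^2+Cp$ for real $x$. The function $L$ extends holomorphically, with the same bound, to the complex ball $|x|\le8\sqrt D$, on which $|\theta|<\rho$.

By Cauchy's estimate, the term of degree $j$ in the Taylor series of $e^L$ is at most
\[
C^pe^{256\eta D}\{|x|/(8\sqrt D)\}^j .
\]
Let $T_0$ be the sum of the terms with $j\le D$. For $|x|\le4\sqrt D$ we get $|e^L-T_0|\le C^pe^{256\eta D}2^{-D}\le C^pe^{-D/3}$. For real $x$ with $|x|>4\sqrt D$, the inequality $a\le e^{a^2/2}$ gives
\[
|T_0(x)|\le2C^pe^{16\eta|x|^2}\{|x|/(4\sqrt D)\}^D\le2C^pe^{|x|^2/16}\le2C^pe^{-D}e^{|x|^2/8},
\]
and $e^L$ obeys the same final bound. So $|e^L-T_0|\le C^pe^{-D/3}e^{|x|^2/8}$ on $\R^p$. Integrating the last $p-q$ coordinates against the standard normal density proves the lemma.
\end{proof}

\begin{theorem}\label{thm:main}
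Assume (C1) and (C3). There are constants $c_0$ and $C$, depending only on $(r,\delta,A)$, such that if $p+k\le c_0n$, then
\[
\int_{\R^q}|f(y)-e_{k,n}(y)|\,dy\le\Big\{\frac{C(q+k)}{\sqrt{kn}}\Big\}^k
\]
whenever the right side is at most one. If (C3) is replaced by (C2), the same holds with constants depending also on $k$, so that the error is $O\{(q/\sqrt n)^k\}$.
\end{theorem}

\begin{proof}
By enlarging $C$ we may assume that $\eps_k$ is below any given constant. By Lemma~\ref{lem:loc}(ii) and \eqref{eq:absorb}, it suffices to find $D\ge3k$ such that
\begin{equation}\label{eq:goal}
\|h-\Pi_Dh\|_2\le(C\eps_k)^k,\qquad\|\Pi_Dh-e_{k,n}/\phi\|_2\le(C\eps_k)^k .
\end{equation}

\emph{Analytic case.} Take $D=\lfloor\beta n\rfloor$, where $\beta\le\min(\rho^2/256,\sigma^2/16)$ is a small constant. For small $c_0$ we have $D\ge\max(q,3k)$. Lemma~\ref{lem:poly} gives $\|h-\Pi_Dh\|_2\le C^pe^{-D/3}\le e^{-cn}$, which is the first bound. By \eqref{eq:local}, the second will follow from
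\begin{equation}\label{eq:Delta}
\int_{|t|^2\le4\beta n}|\Delta|^2\,d\gamma\le(C\eps_k)^{2k},\qquad\Delta=e^R-\sum_{m<k}P_m .
\end{equation}

As in the classical theory \citep[\S9]{BR}, we expand in an auxiliary variable. Put $R^z(t)=z^{-2}R(zt)$. By \eqref{eq:Rj}, the first $k$ Taylor coefficients of $z\mapsto e^{R^z(t)}$ are $P_0(t),\dots,P_{k-1}(t)$. Hence
\begin{equation}\label{eq:cauchy}
\Delta(t)=\frac1{2\pi i}\oint_{|z|=\varrho}\frac{e^{R^z(t)}}{z^k(z-1)}\,dz\qquad\text{if }\varrho\ge2\text{ and }\varrho|t|\le\sigma\sqrt n .
\end{equation}

Fix $s\le4\beta n$, and let $\langle\cdot\rangle$ denote the average over the sphere $|t|^2=s$. Suppose $|z|\sqrt s\le\sigma\sqrt n$, and put $a=|z|s^{3/2}/\sqrt n$. By Lemma~\ref{lem:cum}, $|R^z|\le Ca$ on $|t|\le2\sqrt s$. Cauchy's estimate shows that $\omega\mapsto R^z(\sqrt s\,\omega)$ is $Ca$-Lipschitz on the unit sphere. Its mean there is $R^z(0)=0$. The uniform bound and (F3) together give
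\begin{equation}\label{eq:sphere}
\langle|e^{R^z}|^2\rangle\le\exp\{C\min(a,a^2/q)\}.
\end{equation}

Now set
\[
b=\max\{1,s/(q+k)\}^{3/2},\qquad z_s=\sigma/(b\eps_k),\qquad\varrho=\max(z_s,2).
\]
This radius is allowed in \eqref{eq:cauchy}, because $z_s\sqrt s\le\sigma\sqrt{kn/(q+k)}$ and $2\sqrt s\le\sigma\sqrt n$.

If $z_s\ge2$, then $a\le\sqrt{k(q+k)}$ on the contour. Considering $q\ge k$ and $q<k$ separately shows that $\min(a,a^2/q)\le2k$, so \eqref{eq:sphere} is at most $C^k$. If $z_s<2$, then $b>\sigma/(2\eps_k)$, which implies $s\ge6q$ because $\eps_k$ is small. In this event $a\le4\sqrt\beta\,s$. For small $\beta$, \eqref{eq:sphere} is then at most $e^{s/4}\le e^{3s/8-3q/4}$. In both events, \eqref{eq:cauchy} and Minkowski's inequality give
\[
\langle|\Delta|^2\rangle\le(C\eps_k)^{2k}\,b^{2k}\,(1+e^{3s/8-3q/4}).
\]
When $s$ is Gamma$(q)$, we have $Es^{6k}\le\{6(q+k)\}^{6k}$, so $Eb^{4k}\le C^k$. Also $Ee^{3s/4-3q/2}=(4e^{-3/2})^q\le1$. The Cauchy--Schwarz inequality yields \eqref{eq:Delta}.

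\emph{Smooth case.} Put $\eps=q/\sqrt n$. Then $\eps\le\sqrt k\,\eps_k$, and we may assume $\eps\le1$. Take $D=3k^2$ and write $g=e^S\phi$. Lemma~\ref{lem:marg} with $F=\tilde u(\psi,\lambda)$, together with Lemma~\ref{lem:loc}(i), gives
\begin{equation}\label{eq:S1}
\|\nabla^2S\|\le5\eta,\qquad\|\nabla^jS\|\le Cn^{1-j/2}\quad(3\le j\le k+2).
\end{equation}

We first use the standardization to show that $S$ is small. Under $g$, the mean and covariance of $Y$ are within $e^{-cn}$ of $0$ and $I$. Integration by parts gives
\[
E_g\nabla S=E_gY,\qquad\cov_g(\nabla S,Y)=\cov_g(Y)-I .
\]
Write $\nabla S(y)=\nabla S(0)+\nabla^2S(0)y+N(y)$, where $|N|\le C|y|^2/\sqrt n$ and $\|\nabla N\|\le C|y|/\sqrt n$. The first identity gives $|\nabla S(0)|\le C\eps$. By (F1), $\|\cov_g(N,Y)\|\le C\sqrt{q/n}$, so the second gives $\|\nabla^2S(0)\|\le C\sqrt{q/n}$. Consequently
\begin{equation}\label{eq:S2}
|\nabla S(y)|\le\min\{C(q+|y|^2)/\sqrt n,\ C\eps+5\eta|y|\}.
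\end{equation}

Let $\bar S=S-\int S\phi$. By (F2) and \eqref{eq:S2}, $\|\bar S\|_b\le C_b\eps$. Moreover $2\pi^2|\nabla S|^2$ is at most $C$ for $|y|^2\le8q$, and at most $C+|y|^2/8$ everywhere. Since $\int_{|y|^2>8q}e^{|y|^2/8}\phi\le e^{-q}2^{q/2}\le1$, (F2) applied to $\pm4\bar S$ gives $\|e^{|\bar S|}\|_4\le C$. It follows that $-\int S\phi=\log\int e^{\bar S}\phi$ lies in $[0,C\eps]$. Therefore
\begin{equation}\label{eq:S3}
\|S\|_b\le C_b\eps\quad(1\le b<\infty),\qquad\|e^{|S|}\|_4\le C .
\end{equation}

Let $H$ be the Taylor polynomial of $S$ at zero of degree $k+1$, with its constant term changed so that $\int(S-H)\phi=0$. By \eqref{eq:S1}, $|\nabla(S-H)|\le Cn^{-k/2}|y|^{k+1}$. Then (F2) gives
\begin{equation}\label{eq:S4}
\|S-H\|_b\le C_bn^{-k/2}q^{(k+1)/2}\le C_b\eps^k .
\end{equation}
We have $|e^S-\sum_{m<k}S^m/m!|\le|S|^ke^{|S|}$. By \eqref{eq:S3}, \eqref{eq:S4} and H\"older's inequality, $\|e^S-\sum_{m<k}H^m/m!\|_2\le C\eps^k$. This proves the first bound in \eqref{eq:goal}.

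The second bound involves $R_j$ for $j$ beyond $k+2$, so we compare $g$ with an infinitely differentiable density. Form $S^*$ from $H$ by multiplying the terms of degree at least three by $\chi\{|y|^2/(\rho_1^2n)\}$, and adding the constant which makes $e^{S^*}\phi$ a density. For a small constant $\rho_1$, the function $S^*$ satisfies \eqref{eq:S1}, now for all $j\le D$. It has the same first two derivatives at zero as $S$, so it also satisfies \eqref{eq:S2} and \eqref{eq:S3}. Lemma~\ref{lem:marg} with $F(y,z)=-n^{-1}S^*(\sqrt n\,z)-y\cdot z$ shows that the cumulants of $e^{S^*}\phi$ obey $\|\kappa_j^*\|\le Cn^{1-j/2}$. Hence
\begin{equation}\label{eq:kstar}
\|\kappa_j^*\|_F\le Cq^{(j-1)/2}n^{1-j/2}\le C\eps^{j-2},\qquad3\le j\le D .
\end{equation}

Exactly as in \eqref{eq:S4}, there is a number $c^*$ with $\|S-S^*-c^*\|_4\le C\eps^k$. Jensen's inequality gives $\int(S-S^*)e^S\phi\ge0\ge\int(S-S^*)e^{S^*}\phi$, so $|c^*|\le C\eps^k$ by \eqref{eq:S3}. Since $|e^S-e^{S^*}|\le|S-S^*|(e^S+e^{S^*})$, we obtain $\|h-e^{S^*}\|_2\le C\eps^k$.

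Now work with power series in $t$, discarding terms of degree above $D$, and use the norm of $L^2(\gamma)$. Symmetrization does not increase the Frobenius norm, so $\|F_1F_2\|\le C\|F_1\|\|F_2\|$ with $C$ depending only on $D$. The series $\cB h$ and $\cB e^{S^*}$ have constant term one and bounded norms, and they differ by at most $C\eps^k$. Their logarithms are finite sums of products, so these also differ by at most $C\eps^k$. By \eqref{eq:kstar},
\[
\|R_j\|\le C\eps^{\min(j-2,\,k)},\qquad3\le j\le D .
\]
In the expansion of $\exp(\sum_{j=3}^DR_j)$, the products $R_{j_1}\cdots R_{j_l}$ with $\sum_i(j_i-2)<k$ make up $\sum_{m<k}P_m$. There are at most $C$ other products, each of norm at most $C\eps^k$. This proves the second bound in \eqref{eq:goal}.
\end{proof}

We now turn to the uniform error considered by \citet{KK}. For fixed $k$ and $p=q=1$, the first bound below is their conclusion.

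\begin{theorem}\label{thm:sup}
Suppose that the standing assumptions and (C4) hold, and allow the constants to depend on $q$, but not on $p$. Then
\[
\sup_y|f(y)-e_{k,n}(y)|\le(Ck/n)^{k/2},
\]
with $C$ independent of $k$ in the analytic case. In the smooth case the relative error satisfies
\[
|e_{k,n}(y)/f(y)-1|\le Cn^{-k/2}(1+|y|)^{3k},\qquad|y|\le n^{1/6}.
\]
\end{theorem}

\begin{proof}
Here $\eps_k\le(q+1)\sqrt{k/n}$ is small, so \eqref{eq:goal} holds.

\emph{Analytic case.} Take $D=\lfloor\beta n\rfloor$ as before, and $T$ from Lemma~\ref{lem:poly}. By that lemma and Lemma~\ref{lem:loc}, $\sup|f-T\phi|\le e^{-cn}$ and $\|\Pi_Dh-T\|_2\le e^{-cn}$. Then \eqref{eq:poly2} gives $\sup|f-\phi\,\Pi_Dh|\le e^{-cn}$.

Put $l=k+q$, and let $H$ be the polynomial for which $\cB H$ is the sum of the first $l$ Taylor coefficients of $z\mapsto e^{R^z}$. The proof of \eqref{eq:Delta} applies with $l$ in place of $k$, so $\|\Pi_Dh-H\|_2\le(Cl/n)^{l/2}$. By \eqref{eq:poly2},
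\[
\sup\phi\,|\Pi_Dh-H|\le2n^{q/4}(Cl/n)^{l/2}\le(Ck/n)^{k/2}.
\]
Finally, $H-e_{k,n}/\phi$ has degree at most $3l$ and, by \eqref{eq:goal}, norm at most $(Ck/n)^{k/2}$. One more use of \eqref{eq:poly2} completes this case.

\emph{Smooth case.} Put $\omega=(1+|y|)^3/\sqrt n$. By \eqref{eq:S2} and \eqref{eq:S3}, $|S|\le C\omega$. Let $S_1$ be the cubic Taylor polynomial of $S$ at zero, and let $S_m$ be the Taylor term of degree $m+2$ for $2\le m<k$. Then $|S_m|\le C\omega^m$ and $|S-\sum_{1\le m<k}S_m|\le C\omega^k$.

Let $T$ be the sum of the coefficients of $z^0,\dots,z^{k-1}$ in $\exp(\sum_mz^mS_m)$. It is a polynomial of degree at most $3k$. Treating $\omega\le8$ and $\omega>8$ separately gives $|e^S-T|\le C\omega^k(1+e^S)$, so $\|e^S-T\|_2\le Cn^{-k/2}$. By \eqref{eq:goal}, $\|T-e_{k,n}/\phi\|_2\le Cn^{-k/2}$, and \eqref{eq:poly1} then gives $|T-e_{k,n}/\phi|\le C\omega^k$. With Lemma~\ref{lem:loc}(iii),
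\[
|f-e_{k,n}|\le C\omega^k(\phi+g)+e^{-cn}.
\]
The uniform bound follows because $g\le Ce^{-|y|^2/4}$ by \eqref{eq:S2}. For $|y|\le n^{1/6}$ we have $|S|\le C$ and $\phi\ge ce^{-n^{1/3}/2}$. There $f$, $g$ and $\phi$ are comparable and $e^{-cn}\le\omega^k\phi$, which gives the relative bound.
\end{proof}

\begin{remark}
The $k+2$ derivatives in (C2) cannot be reduced to $k+1$. Take $p=1$ and $v(\theta)=\theta^2/2+|\theta|^{k+3/2}$, and put $\epsilon=n^{1/4-k/2}$. On $[-1,1]$, $f/\phi$ equals a quadratic polynomial minus $\epsilon|y|^{k+3/2}$, up to $O(\epsilon^2)$. Its distance from the polynomials of degree at most $3k$ is therefore of order $\epsilon$, which is larger than $n^{-k/2}$.
\end{remark}

\subsection{Validity of the expansion for posterior probabilities}

Theorem~\ref{thm:main} controls the distribution function to every order, and also the probability of any credible region.

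\begin{corollary}\label{cor}
Under the standing assumptions, if $C\eps_k\le1$, then
\[
\sup_B\Big|\Pr(Y\in B\mid\text{data})-\int_Be_{k,n}(y)\,dy\Big|\le(C\eps_k)^k,
\]
where $B$ ranges over the Borel sets. In the analytic case there are constants $C_1$, $c_1$, $c_2$ such that the left side is at most $2^{-k}$ whenever $p\le c_1n$ and $C_1q^2/n\le k\le c_1n$. In particular, if (C1) holds with $k=\lfloor c_1n\rfloor$, that expansion has error at most $e^{-cn}$ for all $q\le p\le c_2n$.
\end{corollary}

\begin{proof}
The first claim follows by integrating over $B$. For the second, $\eps_k\le C_1^{-1/2}+c_1^{1/2}$. Choose $C_1$ and $c_1\le c_0/2$ so that this is at most $1/(2C)$. For the third, take $c_2\le c_1$ with $C_1c_2^2\le c_1/2$.
\end{proof}

\section{Relationship to Existing High-dimensional Expansions}

Consider first a parameter of interest of fixed dimension. \citet{TR} bound the relative error of the marginal Laplace approximation by a quantity of order at least $p^2(\log n)^2/n$, for $p=O(n^\alpha)$ with $\alpha<1/2$. Marginalizing the approximation of \citet{KatKat} gives the bound $p^{L+1}/n^L$, under operator norm conditions of the same kind as (C2). Theorems~\ref{thm:main} and~\ref{thm:sup} give the fixed-dimensional rate $n^{-k/2}$, for every $k$, with $p$ up to a small multiple of $n$.

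Consider next the joint posterior, $q=p$. The skew-modal approximation of \citet{DPS} gives a first correction to the normal density. \citet{MaYu} construct skew-symmetric approximations of every fixed order for $p=o(n^{1/3}/\log n)$. \citet{KatKat} pass the threshold $p^2\asymp n$ by polynomial changes of variables. They also give an example in which no fixed number of additive terms in the Laplace expansion of an integral removes the dependence on $p^2/n$. Corollary~\ref{cor} shows that the additive Edgeworth series passes this threshold once it has of order $p^2/n$ terms, and that it remains valid for $p$ proportional to $n$.

\begin{remark}
These approximations use different inputs. The expansion $e_{k,n}$ is a signed density built from exact posterior cumulants, as in \citet{KK}, and we do not address their computation. The approximations of \citet{KatKat} are probability distributions built from derivatives at the mode. For the joint posterior with only finitely many derivatives, they allow larger $p$ than Theorem~\ref{thm:main} does.
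\end{remark}

\begin{remark}
In high dimensions, dimension-free constants in (C2) or (C3) are a real restriction. We do not claim them for generalized linear models with random design and $p\asymp n$. Limits of posterior marginals in such models are studied by \citet{SaenzSur}.
\end{remark}

\section{Examples}

\subsection{Gaussian Graphical Models}

Let $X_1,\dots,X_n$ be independent $N(0,\Omega^{-1})$, where the off-diagonal entries of $\Omega$ vanish outside the edges of a given graph. Then $p$ is the number of vertices plus the number of edges. Take the $G$-Wishart prior \citep{Roverato}, proportional to $(\det\Omega)^{(b-2)/2}e^{-\tr(\Psi\Omega)/2}$ with $b>2$ and $\Psi\succ0$. With $N=n+b-2$, the posterior is proportional to $e^{-Nv}$, where $v$ is a linear function minus $\frac12\log\det\Omega$. We apply our results with $N$ in place of $n$; the proofs do not require an integer.

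The function $v$ is convex and has an interior minimizer $\hat\Omega$. Put $H=\hat\Omega^{-1/2}(\Omega-\hat\Omega)\hat\Omega^{-1/2}$. In the normalized coordinates $|\theta|^2=\|H\|_F^2/2$, and
\[
v=\frac12\sum_{j\ge2}\frac{(-1)^j}{j}\tr(H^j).
\]
Since $|\tr(H^j)|\le\|H\|_F^j$ for complex $H$ and $j\ge2$, (C3) holds with $r=1/2$ and $A=1$. Remark~\ref{rem:convex} supplies (C1), and (C4) for $q=1$.

Thus the following holds with absolute constants, for every data set and every graph with $p\le cN$, decomposable or not. The standardized posterior density of any free entry of $\Omega$ is uniformly within $(Ck/N)^{k/2}$ of its Edgeworth expansion, for all $k\le cN$. The joint posterior is within $e^{-cN}$ in total variation of an expansion of order proportional to $N$.

\subsection{A Model Attaining the Bound}

\begin{theorem}\label{thm:lower}
For every $q$ there is a model with $p=q$ which, for every sample, satisfies (C1) and (C3) with absolute constants whenever $q+k\le c_0n$, and for which
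\[
\int|f-e_{k,n}|\ge
\begin{cases}
(c\eps_k)^k&\text{if }\eps_k\le c,\\
c&\text{if }k\le cq^2/n\text{ and }q\le cn .
\end{cases}
\]
Here $c>0$ is absolute.
\end{theorem}

\begin{proof}
Suppose first that $q\ge2$, and put $d=\lfloor q/2\rfloor$ and $d'=q-d$. We use a random sign construction of Kahane--Salem--Zygmund type \citep{Kahane}. Let $Q_1,\dots,Q_{d'}$ be symmetric $d\times d$ matrices whose entries on and above the diagonal are $\pm d^{-1/2}$, with independent fair signs. Write $Q_s=\sum_ls_lQ_l$. For real unit vectors $s$ and $x$, Hoeffding's inequality gives $\Pr(|x\cdot Q_sx|>6)\le2e^{-9d}$. Take $1/4$-nets of the two spheres, with at most $9^{3d}$ pairs in all. Since $2\cdot9^{3d}e^{-9d}<1$, some choice of signs has $\|Q_s\|\le16|s|$ for all real $s$. Fix it, and put $Q(x)=(x\cdot Q_lx)_{l\le d'}$.

Let $\theta=(\alpha,\beta)\in\R^d\times\R^{d'}$ have a flat prior, and let the observations be independent normal vectors with mean $(\alpha,\beta-Q(\alpha))$ and identity covariance. Because $Q$ is quadratic, an affine change of $\theta$ reduces every sample to the case
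\[
v(\theta)=|\zeta|^2/2,\qquad\zeta=(\alpha,\beta-Q(\alpha))\sim N(0,I/n).
\]
For complex $x$ we have $|Q(x)|\le32|x|^2$, so (C3) holds with $r=1$. For real $\theta$, we have $|\theta|\le17|\zeta|$ when $|\theta|\le1$. When $|\theta|\ge1$, the bound $|\theta|\le|\zeta|+16|\zeta|^2$ gives $|\zeta|\ge1/17$ and $(1+|\theta|)^{k+2}\le e^{C(k+2)|\zeta|^2}$. These facts give (C1).

The cumulant generating function of $\sqrt n\,\theta$ at $(t,s)$ is
\[
\tfrac12s\cdot s+\tfrac12t\cdot(I-2Q_s/\sqrt n)^{-1}t-\tfrac12\log\det(I-2Q_s/\sqrt n).
\]
Its covariance is block diagonal with blocks $I$ and $\Gamma$, where $s\cdot\Gamma s=|s|^2+2\|Q_s\|_F^2/n$. Note that $\eps_k\le c$ implies $q+k\le c^2n$. So $q\le cn$ in both cases of the theorem, and $I\preceq\Gamma\preceq2I$. Standardization replaces $s$ by $\Gamma^{-1/2}s$.

Every monomial of degree at least three in this function has degree $0$ or $2$ in $t$, and positive degree in $s$. A product of such monomials with degree $2m$ in $t$ and $m$ in $s$ must therefore consist of exactly $m$ factors of degrees $(2,1)$. Such products occur only in $P_m$, where they sum to
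\[
G_m=\frac{\{s\cdot\Gamma^{-1/2}Q(t)\}^m}{m!\,n^{m/2}} .
\]
This polynomial is orthogonal in $L^2(\gamma)$ to all other terms of the Edgeworth series. Under $\gamma$ we have $E|Q(t)|^2=2dd'\ge d(d+1)=E|t|^4$, so $E|Q(t/|t|)|^2\ge1$. Integrating over $s$ and applying Jensen's inequality to the direction of $t$ gives
\begin{equation}\label{eq:G}
\|G_m\|_{L^2(\gamma)}^2\ge\frac{E|Q(t)|^{2m}}{m!\,(2n)^m}\ge\frac{d(d+1)\cdots(d+2m-1)}{m!\,(2n)^m}\ge(c_3\eps_m)^{2m}
\end{equation}
for an absolute constant $c_3>0$.

We pass from $L^2$ to $L^1$ by \eqref{eq:hyper}, as \citet{Kat23} does for the cubic term of the Laplace expansion. The polynomial $(e_{2k,n}-e_{k,n})/\phi$ has degree at most $6k$, and its transform contains $G_k$. Also $\eps_{2k}\le\sqrt2\,\eps_k$. By \eqref{eq:G} and Theorem~\ref{thm:main} at order $2k$,
\[
\int|f-e_{k,n}|\ge3^{-6k}(c_3\eps_k)^k-(C\eps_k)^{2k}.
\]
This proves the first bound when $\eps_k$ is small enough.

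Now let $k\le cq^2/n$. If $k\ge2$, then $\eps_{k-1}\ge c^{-1/2}$, and $\cB(e_{k,n}/\phi)$ contains $G_{k-1}$. Hence $\int|e_{k,n}|\ge(c_3\eps_{k-1}/27)^{k-1}\ge2$ for small $c$, and the error is at least one.

If $k=1$, write $Y=(Y_1,Y_2)$ and $V=\Gamma^{-1/2}\{Q(Y_1)-EQ(Y_1)\}$. Under $f$, the vector $Y_1$ is standard normal and $Y_2\mid Y_1\sim N(V/\sqrt n,\Gamma^{-1})$. The event $\{Y_2\cdot V>0\}$ thus has probability at least $E\Phi(|V|/\sqrt n)$ under $f$, where $\Phi$ is the normal distribution function. Under $\phi$ it has probability $1/2$. Now $|V|^2$ is a quartic polynomial with mean at least $d^2$. By \eqref{eq:hyper} and the Paley--Zygmund inequality, $|V|\ge d/2$ with probability bounded away from zero. Since $q^2\ge n$, the second bound follows.

For $q=1$ only the first bound has content. Take exponential observations with a flat prior on the rate. The normalized function $v(\theta)=\theta-\log(1+\theta)$ is convex and analytic, and $\kappa_j=(j-1)!\,(n+1)^{1-j/2}>0$. The coefficient of $t^{3k}$ in $\sum_{k\le m<2k}P_m$ is therefore at least $(\kappa_3/6)^k/k!$. As $t^{3k}$ has norm $\sqrt{(3k)!}$, this sum has norm at least $(c_3\eps_k)^k$, after decreasing $c_3$ if necessary. The argument then concludes as before.
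\end{proof}

\end{document}
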